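# Admissible and Inadmissible Parts of Singular Value Shrinkage and Block-wise Stein Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which parts of the generalized Bayes estimators based on the singular value shrinkage prior and the block-wise Stein prior can be improved. A competitor may use all the data, and the rest of the mean is a nuisance parameter. For an $n\times m$ normal mean matrix with identity covariance and $n\ge m+2$, a $k\times l$ submatrix of the singular value shrinkage estimator is admissible if $k+l\le n-m+1$ and inadmissible if $k+l\ge n-m+3$. When $k+l=n-m+2$, we prove admissibility if $\min(k,l)=1$ and leave the other shapes open. For $m\ge2$, the smallest dimension of a linear function that is estimated inadmissibly is exactly $n-m+2$. For the block-wise Stein prior, an integer index decides admissibility unless it equals two. At the value two, we construct an inadmissible example in which Brown's diffusion in the directions of interest is recurrent and Stein's unbiased risk estimate cannot be lowered. All results are non-asymptotic, and the admissibility and inadmissibility results also hold for Bayesian predictive densities.

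## 1 Introduction

Let $Y\sim \mathrm N_{n,m}(M,I_n,I_m)$ with $n\ge m+2$, so that the $Y_{ij}\sim\mathrm N(M_{ij},1)$ are independent. As a Bayesian counterpart of the estimator of Efron and Morris (1972), Matsuda and Komaki (2015) introduced the singular value shrinkage prior
$$\pi_{\rm SVS}(M)=\det(M^\top M)^{-(n-m-1)/2}$$
and proved its superharmonicity. For a mean vector $\theta$ divided into blocks $\theta^{(b)}\in\mathbb R^{d_b}$, Brown and Zhao (2009) studied the block-wise Stein prior
$$\pi_{\rm BS}(\theta)=\prod_{b=1}^B\|\theta^{(b)}\|^{R_b},\qquad R_b=-(d_b-2)_+,$$
which is also superharmonic.

Matsuda and Komaki (2017) improved both priors asymptotically by adding scalar shrinkage, and improved $\pi_{\rm SVS}$ also by adding column-wise shrinkage. Later, Matsuda, Komaki and Strawderman (2023) proved that the generalized Bayes estimator $\hat M_{\rm SVS}$ is inadmissible for $m\ge2$. Their expansion of the matrix risk also shows an asymptotic gain in each column. These improvements treat rows and columns differently. In regression with many more predictors than responses, they select responses but not predictors.

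This leads to the question of where the inadmissibility is located. Can one row of $\hat M_{\rm SVS}$ be improved by any method? How many entries must be changed to improve $\hat M_{\rm SVS}$? For the maximum likelihood estimator, the answer to the last question is three, wherever the entries lie.

We show that the answer for a $k\times l$ submatrix of $\hat M_{\rm SVS}$ is governed by $k+l$ and not by its dimension $kl$. The submatrix is admissible if $k+l\le n-m+1$ and inadmissible if $k+l\ge n-m+3$. If $k+l=n-m+2$, it is admissible when $\min(k,l)=1$ (Theorem 1). We do not settle the other shapes on this boundary. In particular, a row is admissible if and only if $n\ge2m-1$, whereas a column is inadmissible whenever $m\ge2$. Moreover, every linear function of dimension at most $n-m+1$ is estimated admissibly, and this bound is sharp for $m\ge2$ (Theorem 2).

For $\pi_{\rm BS}$, we attach an integer $\kappa$ to each linear function of $\theta$. Its estimator is admissible if $\kappa\le1$ and inadmissible if $\kappa\ge3$ (Theorem 3).

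Without nuisance parameters, Brown (1971) showed that a generalized Bayes estimator with bounded risk is admissible if and only if an associated diffusion is recurrent. Brown, George and Xu (2008) gave sufficient conditions for prediction. With nuisance parameters, Cohen (1965) treated linear estimators of one linear combination. Berger (1976a, b) treated generalized Bayes estimators of one coordinate, and Brown (1979) gave a general heuristic. The admissibility theorem of Berger (1976b) requires a smooth prior satisfying a decay bound, so it does not apply to the present priors, which are singular on unbounded sets.

One might expect that it suffices to run Brown's diffusion in the directions of interest with the other coordinates fixed. We show that this is false for $\pi_{\rm BS}$, by an inadmissible example with $\kappa=2$ in which all these diffusions are recurrent (Theorem 4). Berger (1976c) found that a nuisance parameter can make the best invariant estimator of two coordinates inadmissible for certain densities and losses. In our example, the model is normal, the loss is quadratic, and the effect comes from the singularity of the prior.

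Section 2 gives general conditions for superharmonic priors. Section 3 treats the singular value shrinkage prior and multivariate linear regression. Section 4 treats the block-wise Stein prior.

## 2 Admissibility with nuisance parameters

In this section, we consider $Y\sim\mathrm N_d(\theta,I_d)$ and a nonzero linear subspace $E\subset\mathbb R^d$. We write $\theta=(\xi,\zeta)$ and $y=(x,z)$ for the components in $E$ and $E^\perp$. There are two problems:

- estimation of $\xi$ under the loss $(\hat\xi-\xi)^\top\Lambda(\hat\xi-\xi)$;
- prediction of an independent $\widetilde Y\sim\mathrm N(\xi,\widetilde\Sigma)$ on $E$ under the Kullback–Leibler loss.

Procedures may depend on all of $Y$, and risks are compared at every $\theta\in\mathbb R^d$.

Let $\phi_\Sigma$ be the density of $\mathrm N_d(0,\Sigma)$. For a prior $\pi$, put $m_{\pi,\Sigma}=\pi*\phi_\Sigma$ and $m_\pi=m_{\pi,I}$. The generalized Bayes estimator is $\hat\xi^\pi=x+\nabla_x\log m_\pi(y)$, and the Bayesian predictive density is denoted by $\hat p_\pi(\widetilde y\mid y)$.

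We call $\pi$ *$E$-admissible* if $\hat\xi^\pi$ and $\hat p_\pi$ are admissible for all positive definite $\Lambda$ and $\widetilde\Sigma$. We call it *$E$-inadmissible* if both are inadmissible for all such $\Lambda$ and $\widetilde\Sigma$. Since $\pi_{\rm SVS}$ and $\pi_{\rm BS}$ are homogeneous, our results for them also hold for the covariance $N^{-1}I_d$ with any $N>0$.

Throughout this section, $\pi$ is a positive superharmonic function that is not identically infinite. We use two standard consequences: $\pi*\phi_{tI}\le\pi$ is nonincreasing in $t$, and
$$\int_{\|u\|\le\eta}\pi(\theta+u)\,\mathrm du\le C\eta^d\pi(\theta).\tag{1}$$
Here and below, $C$ denotes a positive constant that may change between occurrences. Let $\langle u\rangle=(1+\|u\|^2)^{1/2}$ and
$$V(r)=\int_{x\in E,\ \|x\|\le r}m_\pi(x)\,\mathrm dx .$$

**Lemma 1.** *We have*
$$\int\pi(\theta)e^{-\|y-\theta\|^2/4}\mathrm d\theta\le Cm_\pi(y),\qquad m_\pi(y+u)\le2\langle u\rangle^dm_\pi(y).\tag{2}$$
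*For fixed $t_0>0$ and uniformly in $t_0I\preceq\Sigma\preceq I$, we have $C^{-1}m_\pi\le m_{\pi,\Sigma}\le Cm_\pi$, and the first two derivatives of $m_{\pi,\Sigma}$ are bounded by $Cm_\pi$.*

*Proof.* The first inequality follows from $\pi*\phi_{2I}\le m_\pi$. The second follows from
$$\phi_I(v+u)\le t^{d/2}e^{\|u\|^2/(2t-2)}\phi_{tI}(v)$$
with $t=\langle u\rangle^2$. It also shows that $m_\pi$ is finite everywhere. The function $\phi_\Sigma$ and its first two derivatives are bounded by $Ce^{-\|u\|^2/4}$, which gives the upper bounds. The lower bound follows from $\phi_\Sigma\ge C^{-1}\phi_{t_0I}$ and $\pi*\phi_{t_0I}\ge m_\pi$. □

In particular, $\hat\xi^\pi$ has bounded risk.

### 2.1 Conditions for admissibility

We use the method of Blyth (1951). Simply truncating $\pi$ in $\zeta$ changes the posterior mean of $\xi$, and this error is integrated over a set of large prior mass. Multiplying the *marginal* density by a function of $z$ causes no error, but the product need not be the marginal density of any prior. The next lemma realizes such a product up to an error of arbitrarily high order. Superharmonicity keeps the resulting prior positive.

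Fix $t_0>0$. In this subsection, $\Sigma=\mathrm{diag}(\Sigma_E,I)$ with $t_0I\preceq\Sigma_E\preceq I$. We write $u_z$ for the component of $u$ in $E^\perp$.

**Lemma 2.** *Fix an integer $K\ge2$, and let $H(z)=\exp(-\langle\eta^2z\rangle)$. For all small $\eta>0$, there is a prior $\nu$, not depending on $\Sigma$, such that $\frac12H(\zeta)\pi(\theta)\le\nu(\theta)\le2H(\zeta)\pi(\theta)$ and*
$$m_{\nu,\Sigma}(y)=H(z)m_{\pi,\Sigma}(y)+\int\pi(\theta)Q(y-\theta,\zeta)\,\mathrm d\theta,\tag{3}$$
*where*
$$|Q(u,\zeta)|+\|\nabla_{u,\zeta}Q(u,\zeta)\|\le C\eta^KH(\zeta+u_z)e^{-\|u\|^2/3}.$$
*The constant $C$ does not depend on $\eta$ or $\Sigma$.*

*Proof.* Let $\alpha$ denote multi-indices on $E^\perp$. For $\eta\le1$,
$$|\partial^\alpha H|\le C_\alpha\eta^{2|\alpha|}H,\qquad H(z+v)\le e^{\|v\|}H(z).\tag{4}$$
Put $f_\alpha(u)=u_z^\alpha\phi_\Sigma(u)$. Expanding $u_z^\alpha$ in Hermite polynomials gives $f_\alpha=D_\alpha\phi_\Sigma$, where $D_\alpha$ is a differential operator of order $|\alpha|$ whose coefficients are constant and do not depend on $\Sigma$.

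Take a smooth signed function $\chi$ supported in the unit ball of $\mathbb R^d$, with integral one and vanishing moments of orders $1,\dots,K-1$. Put $\chi_\eta(u)=\eta^{-d}\chi(u/\eta)$ and
$$\nu=H\pi+\sum_{0<|\alpha|<K}\frac1{\alpha!}(D_\alpha\chi_\eta)*(\pi\,\partial^\alpha H).$$
We have $|D_\alpha\chi_\eta|\le C\eta^{-d-|\alpha|}$. By (1) and (4), the term indexed by $\alpha$ is therefore bounded by $C\eta^{|\alpha|}H\pi$. This proves the bounds on $\nu$.

Convolution with $\phi_\Sigma$ gives (3) with
$$Q(u,\zeta)=\sum_{0<|\alpha|<K}\frac{\partial^\alpha H(\zeta)}{\alpha!}(\chi_\eta*f_\alpha-f_\alpha)(u)-\phi_\Sigma(u)\Big\{H(\zeta+u_z)-\sum_{|\alpha|<K}\frac{\partial^\alpha H(\zeta)}{\alpha!}u_z^\alpha\Big\}.$$
Apply Taylor's theorem to $f_\alpha$ in the first sum, using the vanishing moments of $\chi$, and to $H$ in the braces. This bounds $Q$ and its first derivatives by $C\eta^KH(\zeta)e^{C\|u\|-\|u\|^2/2}$. The stated bound follows from (4). □

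**Lemma 3.** *The prior $\pi$ is $E$-admissible under either of the following conditions.*

*(i) $V(r)=O(r^a)$ as $r\to\infty$ for some $0<a<2$.*

*(ii) $V(r)=O(r^2)$, $\pi$ is homogeneous, and $\pi$ is invariant under a closed subgroup of $O(d)$ that preserves $E$ and is transitive on its unit sphere.*

*Proof.* Take $\nu$ from Lemma 2. For $0\le\tau\le1$ and $\rho\ge1$, put
$$G(x)=\langle x\rangle^{-\tau}e^{-\langle x\rangle/\rho},\qquad\mu(\theta)=G(\xi)\nu(\theta).$$
By (2), $\mu$ has finite mass. Also, $\mu\ge C^{-1}\pi$ on the unit ball. Constants in this proof do not depend on $\eta,\tau,\rho$ or $\Sigma$. Define
$$J(\Sigma)=\int m_{\mu,\Sigma}\Big\|\nabla_x\log\frac{m_{\mu,\Sigma}}{m_{\pi,\Sigma}}\Big\|^2\mathrm dy.$$
We first show that $\sup_\Sigma J(\Sigma)$ can be made arbitrarily small.

*Step 1: comparison of $\nu$ with $\pi$.* Let $q(y)$ be the integral in (3). By Lemmas 1 and 2, $|q|+\|\nabla_xq\|\le C\eta^KH(z)m_\pi(y)$. Hence, for small $\eta$, $m_{\nu,\Sigma}$ is comparable to $Hm_\pi$, and
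$$\Big\|\nabla_x\log\frac{m_{\nu,\Sigma}}{m_{\pi,\Sigma}}\Big\|=\Big\|\nabla_x\log\Big(1+\frac q{Hm_{\pi,\Sigma}}\Big)\Big\|\le C\eta^K\langle z\rangle\lambda(x)\tag{5}$$
with $\lambda(x)=1$.

Under (ii), (5) also holds with $\lambda(x)=\langle x\rangle^{-1}$. To see this, fix $x\in E$ with $\|x\|\ge1$ and a unit vector $e\in E$. By transitivity, there is $A=sI+A_0$, with $A_0$ in the Lie algebra of the group, such that $Ax=e$ and $|s|+\|A_0\|\le C/\|x\|$. Invariance and homogeneity give
$$\int\pi(\theta)(A\theta)^\top\nabla f(\theta)\,\mathrm d\theta=-s(d+\deg\pi)\int\pi f$$
for rapidly decreasing $f$. Since $e=A\theta-A(\theta-x)$, we obtain
$$\Big|\int\pi\,\partial_ef\Big|\le\frac C{\|x\|}\int\pi(\theta)\big(|f|+\|\theta-x\|\,\|\nabla f\|\big)\mathrm d\theta.$$
Apply this to $f(\theta)=Q(y-\theta,\zeta)$ and to $f(\theta)=\phi_\Sigma(y-\theta)$, using $\|\theta-x\|\le\|z\|+\|y-\theta\|$. The bounds on both $\nabla_xq$ and $\nabla_xm_{\pi,\Sigma}$ gain the factor $\langle z\rangle/\|x\|$, which proves the claim.

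*Step 2: comparison of $\mu$ with $\nu$.* Let $\ell(x)=\tau/\langle x\rangle+1/\rho$, so that $\|\nabla\log G\|\le\ell\le2$. For $u=\theta-y$, the ratio $w=G(\xi)/G(x)$ satisfies
$$e^{-2\|u\|}\le w\le e^{2\|u\|},\qquad|w-1|\le C\ell(x)e^{3\|u\|}.$$
Under the posterior from $\nu$ and the likelihood $\phi_\Sigma(y-\theta)$, we have $\mathrm E[e^{4\|u\|}\mid y]\le C$ by (2) and (4). Thus $C^{-1}\le\mathrm E[w\mid y]\le C$, and reweighting by $w$ moves the posterior mean by at most $C\ell(x)$. It follows that $m_{\mu,\Sigma}$ is comparable to $GHm_\pi$ and that $\|\nabla_x\log(m_{\mu,\Sigma}/m_{\nu,\Sigma})\|\le C\ell(x)$.

*Step 3: choice of parameters.* We have $m_\pi(y)\le2\langle z\rangle^dm_\pi(x)$ and $\int H(z)\langle z\rangle^{d+2}\mathrm dz\le C\eta^{-4d-4}$. Therefore,
$$J(\Sigma)\le C\eta^{-4d-4}\int_Em_\pi(x)G(x)\Big\{\frac{\tau^2}{\langle x\rangle^2}+\frac1{\rho^2}+\eta^{2K}\lambda(x)^2\Big\}\mathrm dx.$$
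Under (i), take $\tau=0$ and $\rho=\eta^{-K}$. Since $\int_E m_\pi G\le C\rho^a$, we get $J\le C\eta^{K(2-a)-4d-4}$.

Under (ii), summation over dyadic shells gives $\int_E m_\pi G\langle x\rangle^{-2}\le C/\tau$ and $\int_E m_\pi G\le C\rho^{2-\tau}$. Taking $\tau=\eta^K$ and $\rho=\tau^{-1/\tau}$, we get $J\le C\eta^{K-4d-4}$.

In either case, we fix $K$ large and let $\eta\to0$. Then $\sup_\Sigma J(\Sigma)\to0$.

*Step 4: Blyth's method.* The $\mu$-integrated risk of $\hat\xi^\pi$ exceeds its minimum by at most $\|\Lambda\|J(I)$.

For prediction, we follow George, Liang and Xu (2006) and Brown, George and Xu (2008). A sufficient statistic for $(Y,\widetilde Y)$ is $W\sim\mathrm N_d(\theta,\Sigma_1)$, where $\Sigma_1=\mathrm{diag}((I+\widetilde\Sigma^{-1})^{-1},I)$. Choose $t_0$ with $t_0I\preceq\Sigma_1$. The ratio of $\hat p_\pi$ to the predictive density from the uniform prior is $m_{\pi,\Sigma_1}(W)/m_\pi(Y)$, and the same formula holds for $\mu$. Thus $\hat p_\pi$ has bounded risk by Lemma 1, and its excess $\mu$-integrated risk is $S(1)-S(0)$, where
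$$S(t)=\int m_{\mu,\Sigma_t}\log\frac{m_{\mu,\Sigma_t}}{m_{\pi,\Sigma_t}}\,\mathrm dy,\qquad\Sigma_t=(1-t)I+t\Sigma_1.$$
Let $v_t$ be the gradient of the logarithm in this integral. The heat equation and integration by parts give
$$S'(t)=\frac12\int m_{\mu,\Sigma_t}\,v_t^\top(I-\Sigma_1)v_t\,\mathrm dy\le\frac12J(\Sigma_t).$$
These operations are valid by Lemma 1, because $m_{\mu,\Sigma_t}$ and its derivatives decay exponentially and the logarithm grows at most linearly. Hence the excess integrated risk tends to zero in both problems.

Suppose that a procedure dominates the one based on $\pi$. By strict convexity of the loss, the average of the two has strictly smaller risk than the latter at every $\theta$. Since $\mu\ge C^{-1}\pi$ on the unit ball, the excess integrated risk is then bounded away from zero. This is a contradiction. □

### 2.2 Conditions for inadmissibility

For $g:\mathbb R^d\to E$ that is locally Lipschitz in $x$, put
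$$\mathcal Dg=m_\pi^{-1}\,\mathrm{div}_x(m_\pi g).$$
If $g$ and $\nabla_xg$ have at most polynomial growth, Stein's lemma gives $\mathrm E_\theta[g^\top(\hat\xi^\pi-\xi)]=\mathrm E_\theta[\mathcal Dg]$. For $\Lambda=I$, the unbiased estimate of the risk difference between $\hat\xi^\pi+g$ and $\hat\xi^\pi$ is thus $2\mathcal Dg+\|g\|^2$. We say that *the unbiased risk estimate can be lowered* if this expression is nonpositive almost everywhere for some $g$, locally Lipschitz in $x$, that is not zero almost everywhere.

**Lemma 4.** *Suppose that $g$ and $\nabla_xg$ have at most polynomial growth and that, for some $a>0$,*
$$\mathrm E_\theta[\mathcal Dg]\le-a\,\mathrm E_\theta\|g\|^2<0\quad\text{for every }\theta.$$
*Then $\pi$ is $E$-inadmissible. For small $\varepsilon>0$, dominating procedures are $\hat\xi^\pi+\varepsilon\Lambda^{-1}g$ and the predictive density proportional to $\hat p_\pi(\widetilde y\mid y)\exp(\varepsilon g(y)^\top\widetilde y)$.*

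*Proof.* The estimation risk changes by at most $(-2a\varepsilon+C\varepsilon^2)\mathrm E_\theta\|g\|^2$. By Lemma 1, the Hessian of $\log m_\pi$ is bounded. Hence, for $v\in E$,
$$\log\int e^{v^\top\widetilde y}\hat p_\pi(\widetilde y\mid y)\,\mathrm d\widetilde y=v^\top x+\frac12v^\top(I+\widetilde\Sigma)v+\log\frac{m_\pi(y+v)}{m_\pi(y)}\le v^\top\hat\xi^\pi+C\|v\|^2.$$
With $v=\varepsilon g(y)$, the Kullback–Leibler risk changes by at most $(-a\varepsilon+C\varepsilon^2)\mathrm E_\theta\|g\|^2$. □

We obtain such a $g$ by shrinking along a family of lines through the origin.

**Lemma 5.** *Let $\Omega$ be a compact smooth $j$-dimensional submanifold of the unit sphere of $E$. Suppose that $m_\pi(t\omega)\ge C^{-1}\langle t\rangle^{2-j}$ for all $t\in\mathbb R$ and $\omega\in\Omega$. Then $\pi$ is $E$-inadmissible, and the unbiased risk estimate can be lowered.*

*Proof.* Take a smooth $b\ge0$ with $b(0)=1$ and $b=0$ on $[1,\infty)$. Put $b_\omega(x)=b(\|x\|^2-(\omega^\top x)^2)$ and
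$$p(x)=\int_\Omega b_\omega(x)\,\mathrm d\omega,\qquad F(x)=\int_\Omega(\omega^\top x)\,\omega\,b_\omega(x)\,\mathrm d\omega.$$
Since $b_\omega$ is constant in the direction $\omega$, we have $\mathrm{div}F=p$. Also, $\|F\|\le\|x\|p$.

If $b_\omega(x)>0$ and $x\neq0$, then $\omega$ lies within $2/\|x\|$ of $\pm x/\|x\|$. Hence $p\le C\langle x\rangle^{-j}$. In this case $x$ also lies within distance one of $\mathbb R\omega$, so (2) and the assumption give
$$\langle x\rangle^2p(x)\le Cm_\pi(x)\le C\langle z\rangle^dm_\pi(y).$$
Therefore, the nonzero field $g(y)=-F(x)/\{\langle z\rangle^dm_\pi(y)\}$ satisfies
$$\|g\|^2\le\frac{Cp(x)}{\langle z\rangle^dm_\pi(y)}=-C\,\mathcal Dg.$$
It meets the growth condition by Lemma 1, so Lemma 4 applies. A small multiple of $g$ lowers the unbiased risk estimate. □

The following converse is a standard cutoff argument.

**Lemma 6.** *If $V(r)=O(r^2\log r)$, then the unbiased risk estimate cannot be lowered.*

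*Proof.* Fix $z$. Let $h_s(x)$ equal one for $\|x\|\le\exp(e^s)$ and zero for $\|x\|\ge\exp(e^{2s})$, and let it be linear in $\log\log\|x\|$ in between. By (2) and summation over dyadic shells, $\int m_\pi(x,z)\|\nabla h_s\|^2\mathrm dx=O(1/s)$. Multiply $2\mathcal Dg+\|g\|^2\le0$ by $m_\pi h_s^2$ and integrate by parts. The Cauchy–Schwarz inequality gives
$$\int m_\pi h_s^2\|g\|^2\,\mathrm dx\le16\int m_\pi\|\nabla h_s\|^2\,\mathrm dx.$$
Letting $s\to\infty$ shows that $g=0$ almost everywhere. □

The existence of these cutoffs is the usual criterion for recurrence of Brown's diffusion, with generator $\Delta_x+(\nabla_x\log m_\pi)^\top\nabla_x$, on each slice $z+E$.

## 3 Parts of the singular value shrinkage estimator

In this section, we apply the lemmas to $\pi_{\rm SVS}$ and put $c=n-m-1\ge1$. Recall that the Lebesgue measure on $k\times l$ matrices induces a density on the singular values $s_1\ge\dots\ge s_{\min(k,l)}$ proportional to
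$$\prod_js_j^{|k-l|}\prod_{i<j}(s_i^2-s_j^2)\ \le\ \prod_js_j^{k+l-2j}.\tag{6}$$
We bound the marginal density through a normal mixture representation, a variant of that in Matsuda and Komaki (2015).

**Lemma 7.** *The ratio of $m_{\rm SVS}(Y)$ to $\det(I_m+Y^\top Y)^{-c/2}$ is bounded above and away from zero.*

*Proof.* The function $\det(\cdot)^{-c/2}$ is convex on positive definite matrices. Thus Jensen's inequality gives $m_{\rm SVS}(Y)\ge\det(nI_m+Y^\top Y)^{-c/2}$, which proves the lower bound.

Next, $\pi_{\rm SVS}(M)$ is proportional to $\int_{\mathbb R^{c\times m}}\exp(-\|MX^\top\|_{\rm F}^2/2)\,\mathrm dX$. Put $W=X(I_m+X^\top X)^{-1/2}$. Gaussian convolution in $M$ turns the integrand into
$$\det(I_m+X^\top X)^{-n/2}\exp(-\|YW^\top\|_{\rm F}^2/2).$$
The map $X\mapsto W$ sends each singular value $s$ to $s/\langle s\rangle$. By the density in (6), its Jacobian is $\det(I_m+X^\top X)^{-(c+m+1)/2}$. Since $c+m+1=n$,
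$$m_{\rm SVS}(Y)\propto\int_{W^\top W\prec I_m}\exp(-\|YW^\top\|_{\rm F}^2/2)\,\mathrm dW.\tag{7}$$
Bounding the indicator of the domain by $\exp\{(m-\|W\|_{\rm F}^2)/2\}$ gives the upper bound. □

### 3.1 Submatrices

**Theorem 1.** *Let $n\ge m+2$, $1\le k\le n$ and $1\le l\le m$. Let $E$ consist of the matrices supported on a given set of $k$ rows and $l$ columns.*

*(i) If $k+l\le n-m+1$, or if $k+l=n-m+2$ and $\min(k,l)=1$, then $\pi_{\rm SVS}$ is $E$-admissible.*

*(ii) If $k+l\ge n-m+3$, then $\pi_{\rm SVS}$ is $E$-inadmissible.*

*(iii) The unbiased risk estimate can be lowered if and only if $k+l\ge n-m+3$.*

*Proof.* By Lemma 7 and (6),
$$V(r)\le C\prod_{j=1}^{\min(k,l)}\int_0^r(1+s)^{k+l-2j-c}\,\mathrm ds.$$
If $k+l\le c+2$, then $V(r)=O(r)$ and Lemma 3(i) applies.

If $k+l=c+3$, then $V(r)=O(r^2\log r)$, and $V(r)=O(r^2)$ when $\min(k,l)=1$. In the latter case, orthogonal transformations of the chosen rows or columns preserve $\pi_{\rm SVS}$ and are transitive on the unit sphere of $E$. Thus Lemma 3(ii) applies. This proves (i). With Lemma 6, these bounds also prove the necessity in (iii).

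Now let $k+l\ge c+4$. The rank-one matrices in $E$ with unit Frobenius norm form a compact manifold $\Omega$ of dimension $j=k+l-2$. For $\omega\in\Omega$, Lemma 7 gives
$$m_{\rm SVS}(t\omega)\ge C^{-1}\langle t\rangle^{-c}\ge C^{-1}\langle t\rangle^{2-j}.$$
Lemma 5 yields (ii) and the sufficiency in (iii). □

For example, let $n=10$ and $m=3$. Any five rows of $\hat M_{\rm SVS}$, containing fifteen entries, are jointly admissible. On the other hand, $\hat M_{\rm SVS}$ is dominated under the Frobenius loss by changing only nine entries of one column.

Admissibility remains undecided when $k+l=n-m+2$ and $k,l\ge2$. Theorem 4 below shows that a statement such as (iii) is not enough to decide it.

### 3.2 General linear functions

The next theorem covers all linear functions of $M$, such as a diagonal or an arbitrary collection of contrasts.

**Theorem 2.** *Let $n\ge m+2$.*

*(i) The prior $\pi_{\rm SVS}$ is $E$-admissible for every nonzero subspace $E\subset\mathbb R^{n\times m}$ with $\dim E\le n-m+1$.*

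*(ii) If $m\ge2$, it is $E$-inadmissible for some $E$ with $\dim E=n-m+2$.*

*Proof.* Part (ii) is Theorem 1(ii) with $k=n-m+2$ and $l=1$.

For (i), first suppose that every element of $E$ has rank at most one, and fix a nonzero $ab^\top\in E$. Every other nonzero element shares its column space or its row space with $ab^\top$, since otherwise their sum has rank two. A vector space is not the union of two proper subspaces, so one of these alternatives holds for all of $E$. After orthogonal transformations on both sides, $E$ is a submatrix space with $\min(k,l)=1$ and $k+l=\dim E+1\le n-m+2$. Hence Theorem 1(i) applies.

Otherwise, some $2\times2$ minor restricts to a nonzero quadratic form $f$ on $E$. By the Cauchy–Binet formula, $\det(I_m+x^\top x)\ge\|x\|_{\rm F}^2+f(x)^2$. For $\omega$ in the unit sphere of $E$, Lemma 7 and $c\ge1$ give
$$m_{\rm SVS}(r\omega)\le Cr^{-c}\langle rf(\omega)\rangle^{-c}\le Cr^{-c-1/4}|f(\omega)|^{-1/4}.$$
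The function $|f|^{-1/4}$ is locally integrable on $E$. Indeed, in a suitable coordinate $t$, $f$ is a fixed nonzero multiple of $(t-t_1)(t-t_2)$, and the integral of $|(t-t_1)(t-t_2)|^{-1/4}$ over a bounded interval is bounded uniformly in $t_1,t_2\in\mathbb C$. By homogeneity, $|f|^{-1/4}$ is integrable on the sphere. Since $\dim E\le c+2$, we get $V(r)=O(r^{7/4})$, and Lemma 3(i) applies. □

### 3.3 Application to multivariate linear regression

Consider $Y\sim\mathrm N_{n,q}(XB,I_n,\Sigma)$, where $X$ is $n\times p$ of rank $p$, $\Sigma$ is known and positive definite, and $p\ge q+2$. We use the prior $\pi_0(B)=\pi_{\rm SVS}((X^\top X)^{1/2}B)$ for both estimation and prediction. By sufficiency, this is the preceding model for the $p\times q$ matrix $M=(X^\top X)^{1/2}B\Sigma^{-1/2}$.

Let $\widetilde X$ be $k\times p$ of rank $k$. Then $\widetilde XB$ is a one-to-one linear function of $U^\top M$ for some $U$ with $k$ orthonormal columns. Thus Theorem 1 with $l=q$ applies to the estimation of $\widetilde XB$ and to the prediction of $\widetilde Y\sim\mathrm N_{k,q}(\widetilde XB,I_k,\Sigma)$. The procedures based on $\pi_0$ are admissible if $k\le p-2q+1$ and inadmissible if $k\ge p-2q+3$.

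For $k=1$, they are admissible if and only if $p\ge2q-1$. In this range, no method can uniformly improve the estimated coefficients of a single predictor, or the predictive density at a single nonzero design point. In contrast, the estimated coefficients of a single response can be improved whenever $q\ge2$. Neither $X^\top X$ nor $\Sigma$ needs to be diagonal.

## 4 Parts of the block-wise Stein estimator

In this section, we consider $\pi_{\rm BS}$ on $\mathbb R^d$ with $d=\sum_bd_b$. By Lemma 7 with $m=1$, the marginal density $m_{\rm BS}(y)$ is comparable to $\prod_b\langle y^{(b)}\rangle^{R_b}$.

### 4.1 An index for admissibility

For $I\subset\{1,\dots,B\}$, let $E_I$ be the space of vectors in $E$ that vanish outside the blocks in $I$. Define
$$\kappa(E)=\max_I\Big(\dim E_I+\sum_{b\in I}R_b\Big),$$
where the empty set contributes zero.

**Theorem 3.** *(i) If $\kappa(E)\le1$, then $\pi_{\rm BS}$ is $E$-admissible.*

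*(ii) If $\kappa(E)\ge3$, then $\pi_{\rm BS}$ is $E$-inadmissible.*

*Proof.* Cover the ball of radius $r$ in $E$ by $O((\log r)^B)$ cells of the form $\{r_b\le\langle x^{(b)}\rangle<2r_b\text{ for all }b\}$, with dyadic $1\le r_b\le\langle r\rangle$. For a given cell, relabel the blocks so that $r_1\ge\dots\ge r_B$. Put $r_{B+1}=1$, $e_0=0$ and $e_b=\dim E_{\{1,\dots,b\}}$.

Write $x=\sum_bx_b$, where $x_b$ lies in a fixed complement of $E_{\{1,\dots,b-1\}}$ in $E_{\{1,\dots,b\}}$. The map $x_b\mapsto x_b^{(b)}$ is injective. Hence, given $x_{b+1},\dots,x_B$, the cell confines $x_b$ to a set of volume at most $Cr_b^{e_b-e_{b-1}}$. The contribution of the cell to $V(r)$ is therefore at most
$$C\prod_br_b^{e_b-e_{b-1}+R_b}=C\prod_b(r_b/r_{b+1})^{e_b+R_1+\dots+R_b}\le Cr_1^{\kappa(E)}.$$
Thus $V(r)=O(r^{\kappa(E)}(\log r)^B)$, and (i) follows from Lemma 3(i).

For (ii), take a maximizing $I$ and let $\Omega$ be the unit sphere of $E_I$, with dimension $j=\dim E_I-1$. Since $\sum_{b\in I}R_b\ge2-j$, Lemma 5 applies. □

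If $E$ consists of $k_b$ coordinates from block $b$, then $\kappa(E)=\sum_b(k_b+R_b)_+$. For the whole vector, this is the quantity $d+\sum_bR_b$ of Brown and Zhao (2009). With at least three blocks, all of size at least three, the estimator remains inadmissible after one coordinate is omitted from each block. It becomes admissible after two are omitted from each.

### 4.2 Failure of the recurrence criterion

We do not classify all subspaces with $\kappa(E)=2$, but both conclusions occur. A single block of size at least two is admissible by Lemma 3(ii). The following theorem gives an inadmissible case.

**Theorem 4.** *Let $\theta\in\mathbb R^{32}$ have the blocks $\mu\in\mathbb R^2$, $\beta_1,\dots,\beta_6\in\mathbb R^4$ and $\alpha_1,\dots,\alpha_6\in\mathbb R$. Let $E$ be the eight-dimensional subspace corresponding to*
$$(\mu,\ \beta_{11}+\alpha_1,\ \dots,\ \beta_{61}+\alpha_6).$$

*(i) We have $\kappa(E)=2$ and $V(r)=O(r^2)$. Hence Brown's diffusion is recurrent on every slice $z+E$, and the unbiased risk estimate cannot be lowered.*

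*(ii) The prior $\pi_{\rm BS}$ is $E$-inadmissible.*

*Proof.* Denote the observations of $\mu$, $\beta_j$ and $\alpha_j$ by $u$, $(t_j,w_j)\in\mathbb R\times\mathbb R^3$ and $s_j$. By (7) with $c=2$ and $m=1$, $m_{\rm BS}$ is proportional to $\prod_jm_0(t_j,w_j)$, where
$$m_0(t,w)=\int_0^1e^{-\lambda(t^2+\|w\|^2)/2}\,\mathrm d\lambda.$$
Since $m_0(\cdot,0)$ is integrable, $V(r)=O(r^2)$. The value of $\kappa(E)$ is immediate from its definition, and Lemma 6 gives the rest of (i).

For (ii), we construct a field $g$ for Lemma 4. Write $g_0\in\mathbb R^2$ for its $u$-component and $g_j$ for the common value of its $t_j$- and $s_j$-components. Then $\|g\|^2=\|g_0\|^2+2\sum_jg_j^2$ and
$$\mathcal Dg=\mathrm{div}_ug_0+\sum_{j=1}^6\frac{(\partial_{t_j}+\partial_{s_j})\{m_0(t_j,w_j)g_j\}}{m_0(t_j,w_j)}.$$
Put $v_j=s_j-t_j$, which is annihilated by $\partial_{t_j}+\partial_{s_j}$. We will make $\mathcal Dg$ the sum of a negative term and oscillating terms with small expectation.

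*Step 1: an oscillating function.* Let $\mathrm i=\sqrt{-1}$ and $h(t,w)=e^{-t^2/2}1\{\|w\|\le1\}$. For $L\ge1$, put
$$\gamma_L(w)=\frac{\int m_0(t,w)e^{-t^2/2+\mathrm iLt}\,\mathrm dt}{\int m_0(t,w)e^{-t^2/2}\,\mathrm dt}.$$
The numerator equals
$$\int_0^1\Big(\frac{2\pi}{1+\lambda}\Big)^{1/2}\exp\Big(-\frac{\lambda\|w\|^2}2-\frac{L^2}{2(1+\lambda)}\Big)\mathrm d\lambda.$$
Restricting the integral to $\lambda\ge1-L^{-2}$ gives
$$\gamma_L(w)\ge C^{-1}L^{-2}e^{-L^2/4}\qquad(\|w\|\le1).\tag{8}$$
Define
$$T_L(t,w)=\frac1{m_0(t,w)}\int_{-\infty}^tm_0(t',w)h(t',w)\Big(1-\frac{e^{\mathrm iLt'}}{\gamma_L(w)}\Big)\mathrm dt'.$$
The integral over the whole line is zero, so we may integrate over the tail that does not contain the origin. Since $m_0$ decreases in $|t|$, (8) yields $|T_L|\le Ce^{L^2}h$.

*Step 2: a family of kernels.* For $1\le r\le\rho$, put
$$\Psi_{r,\rho}(v)=\sum_{i=1}^7\frac{(\rho-r)^{i-1}}{(\rho+\mathrm iv)^i},\qquad\psi_{r,\rho}=\mathrm{Re}\,\Psi_{r,\rho},\qquad f_\rho(v)=\frac\rho{\rho^2+v^2}.$$
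For real $v$, we have $\psi_{\rho,\rho}=f_\rho$ and $|\psi_{r,\rho}|\le7f_\rho$. The derivative telescopes to
$$\partial_\rho\Psi_{r,\rho}(v)=-\frac{7(\rho-r)^6}{(\rho+\mathrm iv)^8}.$$
Hence, for real $v$,
$$|\partial_\rho\Psi_{r,\rho}(v)|\le7f_\rho(v),\qquad|(\partial_\rho\Psi_{r,\rho})(v-\mathrm i\rho^2/2)|\le C\rho^{-7}f_\rho(v).\tag{9}$$
Fix $\rho_0\ge1$, to be chosen below. For $\rho\ge\rho_0$, put $\Phi=\prod_jf_\rho(v_j)$ and
$$A=\int_{\rho_0}^\rho\prod_j\psi_{r,\rho}(v_j)\frac{\mathrm dr}{r^2},\qquad A_j=\int_{\rho_0}^\rho\partial_\rho\Psi_{r,\rho}(v_j)\prod_{i\ne j}\psi_{r,\rho}(v_i)\frac{\mathrm dr}{r^2}.$$
Then, with $C$ independent of $\rho_0$,
$$\partial_\rho A=\rho^{-2}\Phi+\sum_j\mathrm{Re}\,A_j,\qquad|A|+|A_j|\le C\Phi,\qquad\Phi\le\rho^{-6}.\tag{10}$$

*Step 3: the field.* Set $g=0$ outside the region $\mathcal U=\{\|u\|>\exp(\rho_0^5)\}$. On $\mathcal U$, put
$$\rho=(\log\|u\|)^{1/5},\qquad L=\rho^2,\qquad\Gamma=\prod_jh(t_j,w_j),$$
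and define
$$g_0=-\Gamma A\frac u{\|u\|^2},\qquad g_j=\frac{\mathrm{Re}\{A_jT_L(t_j,w_j)\}}{5\rho^4\|u\|^2}\prod_{i\ne j}h(t_i,w_i).$$
The functions $A$ and $A_j$ vanish at $\rho=\rho_0$, and $e^{L^2}\le\|u\|$. It follows that $g$ is bounded and Lipschitz in $(u,t,s)$. By (10) and the bound on $T_L$,
$$\|g\|^2\le C\,\frac{\Gamma\Phi}{\rho^6\|u\|^2}\quad\text{on }\mathcal U.\tag{11}$$
Since $u/\|u\|^2$ is divergence-free in $\mathbb R^2\setminus\{0\}$, we have $\mathrm{div}_ug_0=-\Gamma\,\partial_\rho A/(5\rho^4\|u\|^2)$. The terms $\mathrm{Re}\,A_j$ in (10) cancel against the contributions of the $g_j$, leaving
$$\mathcal Dg=-\frac\Gamma{5\rho^4\|u\|^2}\Big\{\frac\Phi{\rho^2}+\sum_j\frac{\mathrm{Re}(A_je^{\mathrm iLt_j})}{\gamma_L(w_j)}\Big\}\quad\text{on }\mathcal U.\tag{12}$$

*Step 4: expectation of the oscillating terms.* Let $\mathrm E_j$ denote expectation over $t_j$ with all other observations fixed. The density of $t_j$ multiplied by $e^{-t_j^2/2}$ is proportional to $e^{-(t_j-a)^2}$, where $a=\beta_{j1}/2$.

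As a function of $t_j$, $A_j$ is bounded and analytic in the closed upper half-plane, because its only pole is $s_j-\mathrm i\rho$. Shifting the contour gives
$$\int A_j(t)e^{\mathrm iLt-(t-a)^2}\,\mathrm dt=e^{\mathrm iLa-L^2/4}\int A_j(t+\mathrm iL/2)\,e^{-(t-a)^2}\,\mathrm dt.$$
This shift replaces $v_j$ by $v_j-\mathrm i\rho^2/2$. From (8) and (9),
$$\frac{|\mathrm E_j[\Gamma A_je^{\mathrm iLt_j}]|}{\gamma_L(w_j)}\le CL^2\rho^{-7}\,\mathrm E_j[\Gamma\Phi]=C\rho^{-3}\,\mathrm E_j[\Gamma\Phi],$$
where $C$ does not depend on $\theta$ or $\rho_0$. Choose $\rho_0\ge12C$. Then (12) gives, for every $\theta$,
$$\mathrm E_\theta[\mathcal Dg]\le-\frac1{10}\,\mathrm E_\theta\Big[1_{\mathcal U}\frac{\Gamma\Phi}{\rho^6\|u\|^2}\Big]<0.$$
Together with (11), this verifies the assumption of Lemma 4. □

Theorem 4 shows that Lemma 3(i) fails for $a=2$, and that the invariance assumption in Lemma 3(ii) cannot be dropped. The singularity of the prior enters through (8), which holds because the mixture defining $m_0$ extends up to $\lambda=1$, corresponding to prior variance zero.
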